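# Nearly Tight Bounds for Sketching the Cost of 2-Clustering in Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The *2-clustering cost* of an $n$-point metric $(X,d)$ is the least value of

$$\sum_{i=1}^{2}\ \sum_{\{u,v\}\subset S_i} d(u,v)$$

over partitions $(S_1,S_2)$ of $X$. We determine, up to logarithmic factors, the memory needed to approximate it when the distances are polynomially bounded integers built up by a stream of additive updates. In one pass, a constant factor takes $\tilde\Theta(n)$ bits. With any constant number of passes greater than one, a factor $1+\epsilon$ takes $\tilde\Theta(\sqrt n/\epsilon)$ bits, for $n^{-\beta}\le\epsilon\le1/2$ and an absolute constant $\beta>0$. The same bounds hold for queries that return sums of distances. The complementary problem, metric max cut, needs only one pass and $\mathrm{poly}(1/\epsilon)\log n$ bits.

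## 1 Introduction

Min-sum $k$-clustering asks for a partition of an $n$-point metric into $k$ sets with the least total distance inside the sets. For $k=2$ its complement is metric max cut, which has an approximation scheme by de la Vega and Kenyon [8]. Their scheme says little about the clustering cost when the cut is much larger than that cost. Indyk [11] handled this remaining case and obtained a scheme for 2-clustering whose running time is close to linear in $n$. Karthik et al. [15] recently extended his result to every fixed $k$.

We ask how far below $n$ one can go. If distances are read one at a time, linear time is necessary for two simple reasons: the partition must be written down, and a distant point can hide anywhere. We remove both obstacles. Only the optimal *value* is requested, and a single *sum query* returns the total distance between any two sets of points.

An algorithm making $q$ sum queries in $r$ rounds gives an $r$-pass algorithm with $O(q\log n)$ bits of memory for streams of additive updates to the distances. Such a stream arises, for example, when $\ell_1$ data arrive one coordinate at a time. It also gives a protocol for two parties who hold metrics $d_1,d_2$ and want the cost of $d_1+d_2$.

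Cut queries in graphs were studied by Rubinstein, Schramm and Weinberg [19]. For arbitrary nonnegative weights, the 2-clustering cost can be approximated in one pass with $\tilde O(n/\epsilon^2)$ bits, by applying the cut sparsifier of [1] to the bipartite double cover as in [10]. We know of no better earlier bound for metrics in this model, and of no polynomial lower bound. Dallal and Krauthgamer [7] obtain polylogarithmic space in a different model, in which *points* of a doubling metric arrive one by one.

We prove the following bounds for polynomially bounded integer distances. Each holds for the number of sum queries, for communication, and for memory with a constant number of passes. Local computation and access to random bits are free.

| Factor | Rounds or passes | Complexity |
|---|---|---|
| $1+\epsilon$, where $n^{-\beta}\le\epsilon\le 1/2$ | one | $\tilde\Theta(n)$ |
| $1+\epsilon$, where $n^{-\beta}\le\epsilon\le 1/2$ | two or more | $\tilde\Theta(\sqrt n/\epsilon)$ |
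| $\alpha$, where $2\le\alpha\le\sqrt n$ | one | $\tilde\Theta(n/\alpha)$ |
| $\alpha$, where $2\le\alpha\le n$ | four or more | $\tilde\Theta(\sqrt{n/\alpha})$ |

The value of metric max cut needs only $\mathrm{poly}(1/\epsilon)$ queries in one round. The case that Indyk had to treat separately is therefore provably much harder. We also show that the saving stops at two clusters: for $k\ge3$, every finite factor requires $\Omega(n)$ bits of communication.

All the lower bounds come from one example, a rectangle, by short reductions from known communication problems. Most of the work is to show that no metric is substantially harder. A hard instance has two well-separated clusters, and we must sample points according to their distance from the nearer one. That distance is not linear in the input. However, if the clusters are $D$ apart, reducing distances *modulo $D$* places them on top of each other. We sample according to these residues, using measurements chosen before $D$ is known.

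## 2 Preliminaries

Distances are nonnegative integers bounded by a fixed polynomial in $n$, and distinct points may be at distance zero. Following [11], write $d(A,B)=\sum_{u\in A,v\in B}d(u,v)$ and $d(A)=d(A,A)/2$. A sum query returns $d(A,B)$. Put

$$W=d(X),\qquad R_u=d(u,X).$$

For a vector $x$, let $x(A)=\sum_{u\in A}x_u$. Summing triangle inequalities gives

$$R_u\ge \frac Wn,\qquad d(u,v)\le\frac{R_u+R_v}{n},\qquad |R_u-R_v|\le n\,d(u,v), \tag{1}$$

$$\big|\,d(u,S)-|S|\,d(u,z)\,\big|\le d(z,S). \tag{2}$$

The optimal cost is $\mathrm{OPT}$. An $\alpha$-approximation is a number that lies in $[\mathrm{OPT},\alpha\,\mathrm{OPT}]$ with probability at least $2/3$. *With high probability* means with probability $1-n^{-C}$ for a constant $C$ of our choice. Tildes hide powers of $\log n$.

A *measurement* of $x$ is an inner product with a polynomially bounded integer vector. A measurement of $R$, or of a row of $d$, costs $O(\log n)$ simultaneous sum queries: split the coefficients by sign and binary digit.

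We use three known results.

**Fact A.** Alice holds $x\subset[N]$ and Bob holds $y\subset[N]$. Each of the following tasks requires $\Omega(N)$ bits of communication, with public randomness and error $1/3$.

1. Deciding whether $x\cap y=\emptyset$ [14, 18].
2. Deciding this when $|y|=1$ and only Alice speaks [16].
3. Estimating $|x\cap y|$ within $\gamma\sqrt t$, when $[N]$ consists of $t$ blocks of length $L$, each containing at most one element of $x\cap y$. Here $\gamma\in(0,1)$ is an absolute constant and $L\ge t\ge1/\gamma$. This is the 2-SUM bound of Woodruff and Zhang [20].

**Fact B** [2]. Give each pair of Boolean variables a payoff function with values in $[0,1]$. The largest average payoff of an assignment can be estimated within $\delta$, with probability $0.999$, from the payoff functions among $\mathrm{poly}(1/\delta)$ random variables. (Real payoffs reduce to Boolean ones by independent random rounding.)

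**Fact C** (Count-Min [6]). Hash the coordinates of a vector $z\ge0$ into $B$ buckets, independently $O(\log n)$ times. Let $\hat z_u$ be the least total of a bucket containing $u$. Then $\hat z_u\ge z_u$ always. For any fixed $H$ with $|H|\le B/4$, with high probability $\hat z_u\le z_u+4z(X\setminus H)/B$ for all $u$.

## 3 The lower bounds

For $A,B\subset X$, place each point $u$ at $(n^2\mathbf 1_A(u),\mathbf 1_B(u))$ in the $\ell_1$ plane. Alice knows $A$ and Bob knows $B$, so the metric is the sum of one metric known to each.

**Lemma 1.** *If $\emptyset\ne A\ne X$ and $j=|B\setminus A|$, then*

$$\mathrm{OPT}=g(j):=(|B|-j)(|A|-|B|+j)+j\,(n-|A|-j).$$

**Proof:** The partition $(A,X\setminus A)$ costs $g(j)\le n^2/4$. Every other partition has a cluster that meets both $A$ and its complement, so it costs at least $n^2$. □

When $A$ and $B$ are small, a point of $B$ costs at most $|A|$ if it lies in $A$, and about $n$ otherwise. The reductions use this difference.

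**Theorem 1.** *Let $2\le\alpha\le n$ and $n^{-1/6}\le\epsilon\le1/2$. Suppose two parties each hold one coordinate of $n$ points in the $\ell_1$ plane. Approximating the 2-clustering cost requires*

- *(a) $\Omega(n/\alpha)$ bits of one-way communication for factor $\alpha$;*
- *(b) $\Omega(\sqrt{n/\alpha})$ bits of communication for factor $\alpha$;*
- *(c) $\Omega(\sqrt n/\epsilon)$ bits of communication for factor $1+\epsilon$.*

*For fixed $k\ge3$, approximating the $k$-clustering cost within any finite factor requires $\Omega(n)$ bits.*

**Proof:** We may assume that $n/\alpha$ exceeds a large constant. Given $x,y\subset[N]$, let $X=[n]$, $A=[N+1]\setminus x$ and $B=y$. Then $j=|x\cap y|$.

(a) Take $N=\lfloor n/(4\alpha)\rfloor$ and $|y|=1$. The cost is at most $N$ if $j=0$ and at least $n/2$ if $j=1$. Apply Fact A.2.

(b) Take $N=\lfloor\sqrt{n/\alpha}\rfloor-1$. The cost is at most $(N+1)^2/4\le n/(4\alpha)$ if $j=0$, and at least $n/2$ otherwise. Apply Fact A.1.

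(c) By (b), we may assume that $\epsilon$ is below a small constant. Take

$$t=\lfloor(\gamma/(8\epsilon))^2\rfloor,\qquad L=\lfloor\sqrt{n/t}\rfloor,\qquad N=tL.$$

Then $L\ge t$, $N=\Theta(\sqrt n/\epsilon)$ and $N\le n^{2/3}$. On the inputs of Fact A.3,

$$\mathrm{OPT}\le (N+1)^2/4+tn\le2tn.$$

The parties exchange $|A|$ and $|B|$, after which both know $g$. On $[0,|B|]$ we have $g'(j)=n-2|A|+2|B|-4j\ge n/2$. They choose $j'$ in this interval with $g(j')$ closest to the approximate cost. Then $|g(j')-g(j)|\le4\epsilon tn$, so $|j'-j|\le8\epsilon t\le\gamma\sqrt t$. Apply Fact A.3.

For $k\ge3$, take $N=n-k$ and place $u\in[N]$ at $(\mathbf 1_x(u),\mathbf 1_y(u))$. Place the other $k$ points at $(0,1)$ and $(0,0),\dots,(k-2,0)$. The cost is zero exactly when only $k$ locations are occupied, that is, when $x\cap y=\emptyset$. □

The parties can simulate a stream by exchanging its memory, and they can answer a sum query with $O(\log n)$ bits. Thus (a) bounds the memory of one-pass algorithms, and the other statements bound memory times passes. Only positive updates are used. Dividing by $O(\log n)$ gives the bounds for sum queries.

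Coincident points are not essential. For polynomially bounded factors, the same reductions work after multiplying all distances by a large power of $n$ and adding 1 between distinct points.

## 4 Sampling modulo a distance

For a positive integer $D$, define $|x|_D=D\,|\sin(\pi x/D)|$. Then

$$2\,\mathrm{dist}(x,D\mathbb Z)\le|x|_D\le\pi\,\mathrm{dist}(x,D\mathbb Z).$$

We reserve $M$ for a polynomially bounded modulus that exceeds twice the absolute value of every entry to which it is applied. Thus $2|x|\le|x|_M\le\pi|x|$.

In this section the integer vector $x$ and the modulus $D$ are polynomially bounded. They must be independent of the random measurement coefficients, but need not be known when those are chosen.

The first lemma is an instance of the characteristic-function sketches of Pettie and Wang [17], which extend Indyk's stable sketches [12].

**Lemma 2.** *Let known weights $\lambda_u$ be zero or lie between $1/\mathrm{poly}(n)$ and $\mathrm{poly}(n)$, and let $0<\delta\le1/2$. With high probability, $\tilde O(\delta^{-2})$ measurements of $x$, chosen without knowing $D$, determine $\Sigma=\sum_u\lambda_u|x_u|_D$ within a factor $1\pm\delta$.*

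**Proof:** Let $\xi$ equal each nonzero integer $j$ with probability $1/(4j^2-1)$. The Fourier series of $|\sin|$ gives

$$1-\mathbb E\,e^{2\pi i\xi\tau}=\tfrac\pi2|\sin\pi\tau|.$$

For $\sigma>0$, let each $J_u$ independently be the sum of $\mathrm{Poisson}(\sigma\lambda_u)$ independent copies of $\xi$. Then

$$\mathbb E\cos\big(2\pi\langle J,x\rangle/D\big)=\exp\big(-\pi\sigma\Sigma/(2D)\big).$$

For each power of two $\sigma$ in a sufficiently wide polynomial range, estimate this expectation within $\delta/100$ from $O(\delta^{-2}\log n)$ copies of $J$. All coefficients are polynomially bounded with high probability.

If $\Sigma>0$, then $\Sigma$ lies between $1/\mathrm{poly}(n)$ and $\mathrm{poly}(n)$, so some expectation lies in $[1/4,1/2]$. Take any estimate in $[0.2,0.6]$ and solve for $\Sigma$. If there is none, return zero. □

The next lemma uses random rescaling, as in precision sampling [3, 13]. The sample is identified exactly in a second round, as in [5].

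**Lemma 3.** *Let $E_u$ be known independent exponential variables of mean one, and suppose the numbers $w_u=|x_u|_D$ are not all zero. The maximizer of $w_u/E_u$ equals $u$ with probability $w_u/w(X)$. With high probability, $\tilde O(1)$ measurements, chosen without knowing $D$, yield a list of $O(\log^2n)$ points that contains it.*

**Proof:** The first claim is the standard rule for the minimum of independent exponentials. Scale so that $w(X)=1$, and put $z_u=w_u/E_u$ and $z^*=\max_u z_u$. Since $1/z^*$ is exponential with mean one, with high probability $\Omega(1/\log n)\le z^*\le\mathrm{poly}(n)$.

We have $\Pr[z_u\ge\tau]\le w_u/\tau$. By Chernoff's bound, for every power of two $\tau$ between $1/n$ and $\mathrm{poly}(n)$, at most $O(1/\tau+\log n)$ coordinates reach $\tau$. Summing over the levels below $z^*$ gives

$$z(X)=O(\log n)(1+z^*)\le\phi z^*$$

for an integer $\phi=O(\log^2n)$.

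Apply Fact C to $z$ with $24\phi$ buckets and $H=\emptyset$. Estimate each bucket total by Lemma 2, with $\delta=1/2$ and weights $1/E_u$ on the bucket. The resulting estimates satisfy

$$z_u/2\le\hat z_u\le\tfrac32\big(z_u+z(X)/(6\phi)\big).$$

The maximizer has estimate at least $z(X)/(2\phi)$. Every point with such an estimate has $z_u\ge z(X)/(6\phi)$. Hence the points with the $6\phi$ largest estimates include the maximizer. □

## 5 The algorithms

We aim at relative error $O(\epsilon)$, with $\epsilon$ below a small absolute constant. Rescaling $\epsilon$ and the output then gives factor $1+\epsilon$. If $n<\epsilon^{-4}$, we read every distance, and if $W=0$, we return zero. Otherwise put $K=\lceil\sqrt n/\epsilon\rceil$, so that $\epsilon^{-2}\le K\le2\epsilon n$.

There are four procedures: *MAXCUT*, *PARTITION*, *SC* and *LC*. Their first rounds run in parallel, with independent randomness apart from a common point $c$.

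**MAXCUT:** Estimate the maximum cut within $\epsilon^2W$, as described in Section 6, and subtract the estimate from $W$. If the result is at least $\epsilon W/2$, return it; its relative error is $O(\epsilon)$. Otherwise $\mathrm{OPT}\le\epsilon W$, and we continue. This division into two cases is Indyk's [11].

**PARTITION:** Choose $c\in X$ uniformly, and put $a_u=d(c,u)$ and $\rho=a(X)=R_c$. From $O(\epsilon^{-2})$ uniform points, compute an estimate $\mu\in[0,n]$, accurate to $\epsilon n$, of the number of $u$ with $a_u<W/(4n^2)$. Define

$$V_1=\{u:2\mu a_u\le R_u\},\qquad V_2=X\setminus V_1.$$

This partition is implicit, and two queries find the side of any point. Write

$$n_1=|V_1|,\qquad m=|V_2|,\qquad F=d(V_1)+d(V_2),\qquad T_1=a(V_1).$$

We will show that $F$ is close to $\mathrm{OPT}$, so it suffices to estimate $F$.

In the first round, also read $a_u$ and $R_u$ for $\lceil100n/K\rceil$ independent uniform points. If one lies in $V_2$, call the first such point $c'$ and use LC. Otherwise use SC.

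**SC** (for Small Cluster): Choose independent positive integers $\lambda_u$ with $\Pr[\lambda_u\ge j]=1/j$, and put $z_u=\lambda_ua_u$. In the first round, apply Fact C to $z$ with $O(K\log n)$ buckets. Let $\theta\ge1$ be the least power of two for which at most $2K$ points have $\hat z_u\ge\theta$. In the second round, read $a_u$ and $R_u$ for those points. They include every point with $z_u\ge\theta$. With $\pi_u=1/\lceil\theta/a_u\rceil$, compute

$$\hat m=\sum_{u\in V_2:\,z_u\ge\theta}\frac1{\pi_u},\qquad \hat A=\sum_{u\in V_2:\,z_u\ge\theta}\frac{a_u}{\pi_u},$$

and return $W-(n-\hat m)\hat A$. The sampling here is a form of priority sampling [9].

**LC** (for Large Cluster): After the first round, put

$$D=a_{c'},\qquad y_u=D\,(R_u-R_c)-(R_{c'}-R_c)\,a_u.$$

Measurements of $a$ and $R$ give measurements of $y$ by linearity. Normalize each of the four weight vectors

$$1,\qquad |a_u|_M,\qquad |a_u|_D,\qquad |y_u|_M$$

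to a probability distribution, omitting any that vanish. Let $p$ be the average of these distributions. Draw $O(\sqrt n/\epsilon)$ independent pairs $(u,v)$ from $p\times p$, and return the average of

$$Y=\frac{d(u,v)}{2p_up_v}\,\mathbf 1[u,v\text{ lie in the same }V_i]. \tag{3}$$

This takes two rounds. In the first, apply the measurements of Lemma 3 to $a$ and $R$, once for each point to be drawn. Then choose a random weight vector for each draw and decode its list. In the second round, read $a_u$ and $R_u$ for all listed points, and all distances between the two lists of each pair. These values identify the maximizers, their sides and their distance. Lemma 2 supplies the normalizing sums within $1\pm\epsilon$, which changes each $Y$ by a factor $1\pm O(\epsilon)$.

## 6 The analysis of MAXCUT and PARTITION

Reducing metric max cut to a dense problem is the idea of [8]; see [4] for a version for point streams. The following form needs only one round.

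**Lemma 4.** *One round of $\mathrm{poly}(1/\delta)$ sum queries estimates the maximum cut within $\delta W$ with probability $0.99$.*

**Proof:** Let $H=\{u:R_u>W/(\delta n)\}$, so $|H|\le2\delta n$. Replace $d(u,v)$ by zero inside $H$, and by $R_u/n$ when $u\in H$ and $v\notin H$. By (1) and (2), the total change is at most $|H|R(X)/n\le4\delta W$.

After this change, all points of $H$ prefer the same side. The maximum cut becomes

$$\max_{x\in\{0,1\}^X}\ \sum_{\{u,v\}\subset X\setminus H}d(u,v)|x_u-x_v|+\frac{R(H)}n\sum_{v\notin H}x_v.$$

Estimate $R(H)=2W-R(X\setminus H)$ within $\delta W$ from $O(\delta^{-4})$ uniform points, and clip the estimate to $[0,2W]$. Spread each linear term evenly over the pairs containing its variable. By (1), every pair then has a nonnegative payoff of size $O(W/(\delta n^2))$, which can be computed from $d(u,v)$, $R_u$ and $R_v$. Fact B with accuracy $\delta^2$ gives total error $O(\delta W)$. Rescale $\delta$. □

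The maximum cut is at least $W/2$, so this also proves the claim about max cut in the introduction.

**Lemma 5.** *If $\mathrm{OPT}\le\epsilon W$, then with probability $0.97$ all of the following hold:*

1. *$\mathrm{OPT}\le F\le(1+O(\epsilon))\mathrm{OPT}$;*
2. *$n_1\ge n/200$, $\mu\ge0.9n_1$ and $m\ge1$;*
3. *$T_1=O(F/n)$;*
4. *$a_u>\rho/(3n)$ for every $u\in V_2$.*

**Proof:** Fix an optimal partition. Let $S_1$ be its cluster containing $c$, and $S_2$ the other. The expectation of $d(c,S_1)$ is $2\,\mathrm{OPT}/n$. With probability $0.97$, therefore, $|S_1|\ge n/100$, $d(c,S_1)\le200\,\mathrm{OPT}/n$, and $\mu$ has the stated accuracy.

No point gains by changing sides. So each $u\in S_2$ has $d(u,S_1)\ge R_u/2\ge W/(2n)$, and (2) gives $a_u\ge W/(4n^2)$. By Markov's inequality, only $O(\epsilon n)$ points of $S_1$ reach this threshold. Hence $\mu=(1\pm O(\epsilon))|S_1|$.

By (1), $d(c,S_1)=O(\epsilon)R_u$ for every $u$. Applying (2) again,

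$$2\mu a_u-R_u=d(u,S_1)-d(u,S_2)\pm O(\epsilon)R_u.$$

Let $Z$ be the set of points on which $(V_1,V_2)$ and $(S_1,S_2)$ disagree. Each $u\in Z$ has $|d(u,S_1)-d(u,S_2)|=O(\epsilon)R_u$. Its total distance to its own optimal cluster is thus at least $R_u/3$. It follows that

$$R(Z)\le6\,\mathrm{OPT},\qquad |Z|\le6\epsilon n,\qquad d(Z)\le|Z|R(Z)/n\le36\epsilon\,\mathrm{OPT}.$$

Moving all of $Z$ at once gives

$$F\le\mathrm{OPT}+\sum_{u\in Z}|d(u,S_1)-d(u,S_2)|+2d(Z)\le(1+O(\epsilon))\mathrm{OPT}.$$

This proves item 1. Item 2 follows from the bound on $|Z|$ and from $F<W$. For item 3, use $T_1\le d(c,S_1)+R(Z)/(2\mu)$. Finally, $u\in V_2$ implies $2na_u>R_u\ge\rho-na_u$, which is item 4. □

From now on we fix $c$ and $\mu$ for which Lemma 5 holds.

One round with $2n+\mathrm{poly}(1/\epsilon)$ queries now suffices to estimate $F$. Read all of $a$ and $R$, and use the identity

$$F=W-R(V_1)+2n_1T_1-\sum_{u,v\in V_1}\big(a_u+a_v-d(u,v)\big). \tag{4}$$

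Only the last sum is unknown. Its terms lie between $0$ and $2\min(a_u,a_v)\le2\sqrt{a_ua_v}$. A uniform pair in $X\times X$ therefore gives an unbiased estimator of the sum with second moment at most $4n^2T_1^2=O(F^2)$. Averaging $O(\epsilon^{-2})$ pairs gives error at most $\epsilon F$ with probability $0.99$.

## 7 The analysis of SC

**Lemma 6.** *If $m\le K$, then SC returns $(1\pm O(\epsilon))F$ with probability $0.96$.*

**Proof:** Put $A=a(V_2)$. By (2), $|d(V_1,V_2)-n_1A|\le mT_1$, so

$$F=W-(n-m)A\pm mT_1. \tag{5}$$

The error here is $O(KF/n)=O(\epsilon F)$. It remains to compare $\hat m,\hat A$ with $m,A$.

We first bound $\theta$. With high probability all $\lambda_u$ are polynomially bounded, and their truncated means are $O(\log n)$. So $z(V_1)=O(T_1\log n)$ with probability $0.99$. Fact C with $H=V_2$ then gives $\hat z_u\le z_u+T_1/K$ for all $u$, for a suitable constant in the number of buckets.

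Let $\theta^*$ be the least power of two that is at least $\max(1,200T_1/K)$. A point with $\hat z_u\ge\theta^*$ has $z_u\ge\theta^*/2$. The expected number of points of $V_1$ with $z_u\ge\theta^*/2$ is at most $2T_1/\theta^*\le K/100$. With probability $0.99$ there are at most $K$ of them, and then $\theta\le\theta^*$.

For a *fixed* threshold $\theta$, we have $\Pr[z_u\ge\theta]=\pi_u$, so both estimators are unbiased. Only points of $V_2$ with $a_u<\theta$ contribute variance, and these satisfy $1/\pi_u\le2\theta/a_u$. Using item 4 of Lemma 5 for the second bound,

$$\operatorname{Var}\hat A\le2m\theta^2,\qquad \operatorname{Var}\hat m\le2m\theta^2(3n/\rho)^2.$$

At $\theta=1$ both variances vanish. If $\theta^*>1$, then $\theta^*\le400T_1/K$. We sum the variance bounds over the powers of two up to $\theta^*$ and apply Chebyshev's inequality. With probability $0.99$, simultaneously for all these thresholds,

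$$|\hat A-A|=O(T_1/\sqrt K)=O(\epsilon F/n),\qquad |\hat m-m|=O(\epsilon F/\rho).$$

Since $\rho\ge W/n\ge F/n$, we have $|n-\hat m|=O(n)$. Also $A\le\rho$. Hence $(n-\hat m)\hat A=(n-m)A\pm O(\epsilon F)$. □

## 8 The analysis of LC

For a point $c'$ with $D=a_{c'}>0$, put $b_u=d(c',u)$ and $s_u=\min(a_u,b_u)$. Then

$$\tfrac13\big(\mathrm{dist}(a_u,D\mathbb Z)+a_u+b_u-D\big)\le s_u\le\mathrm{dist}(a_u,D\mathbb Z)+a_u+b_u-D. \tag{6}$$

The left inequality holds because $\mathrm{dist}(a_u,D\mathbb Z)\le s_u$ and $0\le a_u+b_u-D\le2s_u$. For the right one, if $a_u\le D/2$ then already $s_u\le a_u=\mathrm{dist}(a_u,D\mathbb Z)$. If $a_u>D/2$, use $s_u\le b_u$ and $D-a_u\le\mathrm{dist}(a_u,D\mathbb Z)$.

**Lemma 7.** *Put $q_v=1/n+a_v/\rho$. If $a_v=O(b_v)$ for all $v\in V_1$, then all $u,v$ in the same $V_i$ satisfy*

$$d(u,v)=O(n)\,(s_uq_v+s_vq_u).$$

**Proof:** In $V_1$ we have $d(u,v)\le a_u+a_v=O(s_u+s_v)$. In $V_2$, if $u$ and $v$ have a common nearest point among $c,c'$, then $d(u,v)\le s_u+s_v$. Otherwise we may assume $s_u=a_u$. Item 4 of Lemma 5 then gives

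$$d(u,v)\le a_u+a_v\le s_u(1+3na_v/\rho).\qquad\square$$

The vector $b$ cannot be measured in the first round, since $c'$ is not yet known. The next lemma shows that $y$ can take its place.

**Lemma 8.** *If $c'\in V_2$ and $b(V_2)=O(F/m)$, then all $u,v$ in the same $V_i$ satisfy*

$$d(u,v)=O(nF/m)\,p_up_v.$$

**Proof:** Put $T=T_1+b(V_2)=O(F/m)$. We have $\rho\le T+mD$ and $q_v=O(p_v)$.

Suppose first that $T>D\min(m,n_1)/5$. Since $n_1=\Omega(n)$, we get $\rho=O(T)$, and so $a_u=O(F/m)\,p_u$. The claim follows from $d(u,v)\le a_u+a_v$ and $p_u,p_v\ge1/(4n)$.

Now suppose that $T\le D\min(m,n_1)/5$, so $\rho\le2mD$. Applying (2) to each cluster gives

$$R_u=n_1a_u+mb_u+e_u,\qquad |e_u|\le T. \tag{7}$$

We check the hypothesis of Lemma 7. If $v\in V_1$ and $b_v<a_v$, then $a_v>D/2$, and so $T\le0.4n_1a_v$. Therefore

$$1.8n_1a_v\le2\mu a_v\le R_v\le1.4n_1a_v+mb_v,$$

which gives $a_v=O(b_v)$.

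By Lemma 7, it remains to prove $s_u=O(F/m)\,p_u$. Substituting (7) for $u$, $c$ and $c'$ into the definition of $y$ gives

$$\Big|\frac{y_u}{mD}-(a_u+b_u-D)\Big|\le\frac{2T}m\Big(1+\frac{a_u}D\Big). \tag{8}$$

The term $a_u+b_u-D$ on the right of (6) is needed only when $a_u>D/2$. Hence, for all $u$,

$$s_u\le\mathrm{dist}(a_u,D\mathbb Z)+\frac{|y_u|}{mD}+\frac{6Ta_u}{mD}.$$

Up to constant factors, each of the three terms is proportional to one of the weight vectors of LC. It is therefore enough to show that each sums to $O(F/m)$ over $X$.

- The first term sums to at most $s(X)\le T$.
- For the second, (1) gives $|y_u|\le2nDa_u$, so its sum over $V_1$ is at most $2nT_1/m=O(F/m)$. By (8), its sum over $V_2$ is at most $2b(V_2)+2T+2T\rho/(mD)\le8T$.
- The third term sums to $6T\rho/(mD)\le12T$. □

We now combine the procedures. With probability $0.99$, the sample in PARTITION selects SC only if $m\le K$, and selects LC only if $m\ge K/10^5$. When $c'$ exists, it is uniform in $V_2$, so $b(V_2)\le200F/m$ with probability $0.99$.

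When LC is used, the variable $Y$ in (3) has mean $F$, and by Lemma 8 it is at most $O(nF/K)$. Its variance is $O(nF^2/K)$. Thus $O(n/(K\epsilon^2))=O(\sqrt n/\epsilon)$ pairs give error at most $\epsilon F$ with probability $0.99$. The failure probabilities in Sections 5–8 sum to less than $1/3$. Together with the one-round algorithm based on (4), this proves the following.

**Theorem 2.** *For $0<\epsilon\le1/2$ and polynomially bounded integer distances, the 2-clustering cost of a metric can be $(1+\epsilon)$-approximated with $\tilde O(\sqrt n/\epsilon)+\mathrm{poly}(1/\epsilon)$ sum queries in two rounds. In one round, $2n+\mathrm{poly}(1/\epsilon)$ queries suffice.*

For $\epsilon\ge n^{-\beta}$, with $\beta$ a small enough constant, the additive terms are dominated. Both bounds then match Theorem 1 up to logarithmic factors.

## 9 Coarse approximation

Finally, we match the dependence on $\alpha$ in Theorem 1. By Theorem 2, it is enough to obtain factor $O(\alpha)$. Fix $\epsilon$ to be a small constant, run MAXCUT, and define the partition as before. The parameter $K$ will be chosen anew.

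We compute two upper bounds on $\mathrm{OPT}$ and return the smaller. The first is accurate when $m\le K$, and the second when $m>K$.

**The first bound.** Apply Fact C to $a$ with $4K$ buckets. For each $h\le K$, let $H_h$ consist of the $h$ points with the largest estimates. Let $a^{(h)}$ equal $\hat a$ on $H_h$ and zero elsewhere. Lemma 2 with modulus $M$ gives numbers $t_h$ between $\|a-a^{(h)}\|_1$ and five times that value. This takes one round and $\tilde O(K)$ queries.

Since $d(u,v)\ge a_u-a_v$, the cut defined by $H_h$ has value at least $(n-h)\rho-n\,a(X\setminus H_h)$. Therefore

$$\mathrm{OPT}\le\min_{h\le K}\big(W-(n-h)\rho+nt_h\big).$$

If $m\le K$, Fact C gives $0\le\hat a_u-a_u\le T_1/K$ for all $u$. Then $a(H_m)\ge a(V_2)-T_1$, so $\|a-a^{(m)}\|_1\le3T_1$. By (5), the term $h=m$ is at most $F+mT_1+15nT_1=O(F)$.

**The second bound in one round.** Suppose $\alpha\le\sqrt n$, and take $K=\lceil n/\alpha\rceil$. Look for $c'$ as in PARTITION, using $O(n/K)=O(K)$ queries. If none is found, use only the first bound.

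Assigning each point to the nearer of $c,c'$ shows that $\mathrm{OPT}\le n\,s(X)$. By (6),

$$s(X)=\Theta\Big(\sum_u|a_u|_D+R_c+R_{c'}-nD\Big),$$

which Lemma 2 estimates in the same round. If $m>K$, then with probability $0.98$ the point $c'$ exists and $s(X)\le T_1+b(V_2)=O(F/m)$. In that case $n\,s(X)=O(\alpha F)$.

**The second bound in four rounds.** Take $K=\lceil\sqrt{n/\alpha}\rceil$. Use Lemma 3 and two rounds to draw $c'$ with probability proportional to $|a_{c'}|_M$. This probability is $\Theta(a_{c'}/\rho)$.

Call $u$ *deep* if $u\in V_2$ and $R_u\le1.1n_1a_u$. By (2), every other point of $V_2$ has $0.1n_1a_u\le d(u,V_2)+T_1$. So the points of $X$ that are not deep have total $a$-weight $O(F/n)=O(\epsilon\rho)$. Hence $c'$ is deep with probability $0.99$. In that case each $v\in V_1$ satisfies

$$1.8n_1a_v\le R_v\le R_{c'}+nb_v\le1.1n_1(a_v+b_v)+nb_v,$$

so Lemma 7 applies.

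Next we use the standard calculation for distance-proportional seeding [21]. For $z\in V_2$ we have $a_z\le(a(V_2)+d(z,V_2))/m$, and therefore

$$\sum_{z\in V_2}\frac{a_z}\rho\,\min\big(a(V_2),d(z,V_2)\big)\le\frac2m\sum_{z\in V_2}d(z,V_2)\le\frac{4F}m.$$

By Markov's inequality, with probability $0.98$ the point $c'$ is deep and $s(X)=O(F/m)$.

Now that $c'$ is known, run LC in two more rounds with $K$ pairs and with $y_u$ replaced by $a_u+b_u-D$. Put $U=n\,s(X)$, which (6) and Lemma 2 determine within a constant factor. By (6) and Lemma 7, $Y=O(U)$. The average $\hat F$ of the samples thus has variance $O(FU/K)$, and with probability $0.99$,

$$\hat F+U/K=\Theta(F+U/K).$$

A constant multiple of the left side is an upper bound on $\mathrm{OPT}$. If $m>K$, it is $O(F+nF/K^2)=O(\alpha F)$. This proves the last result.

**Theorem 3.** *For $2\le\alpha\le n$ and polynomially bounded integer distances, the 2-clustering cost of a metric can be $\alpha$-approximated with $\tilde O(\sqrt{n/\alpha})$ sum queries in four rounds. If $\alpha\le\sqrt n$, then $\tilde O(n/\alpha)$ queries suffice in one round.*
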